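# Order Dependence of Recursive Online-Score Estimation in High-Dimensional Robust Regression: A Sharp Bound and an Order-Free Confidence Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive online-score estimation (ROSE) processes an i.i.d. sample in an arbitrary order. We determine how much that order matters. For the standardized recursive score, with nuisance parameters at their true values, let $m\in[0,1]$ be the norm of the mean score direction and let $V$ be the share of the variance caused by the ordering. We prove that
$$\tfrac19(1-m)^2(1+2m)\le V\le 1-m^2$$
for every $n\ge2$ and every screening rule, and that robust regression models come arbitrarily close to every point of this region. Thus the score is asymptotically order-free only when it is equivalent to an i.i.d. sum. We then construct a permutation-invariant confidence interval that has asymptotically exact coverage and is, to first order, never longer than the ROSE interval. It needs no stability of the screening rule. It assumes a smooth loss with bounded score, errors independent of a well-conditioned sub-Gaussian design, sure screening with $o(n/\log p)$ variables, an $o(n^{-1/4})$-consistent initial estimator, and slowly varying tuning parameters.

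## 1 Introduction

Confidence intervals (CIs) for one coefficient of a high-dimensional regression are usually built by correcting a penalized estimator (Zhang and Zhang, 2014; van de Geer et al., 2014) or by decorrelating a score (Ning and Liu, 2017). Shi et al. (2021) obtained shorter intervals with ROSE. Their method screens variables on the first $t$ observations and evaluates a decorrelated score at observation $t+1$. Zheng and Xue (2025) extended it to robust, possibly nonconvex losses. The underlying martingale construction goes back to Luedtke and van der Laan (2016); see also Huang et al. (2023) and Wager (2024). Its attraction is that the selected model need not settle down.

The rows of a data set, however, have no natural order. Consider a target covariate and ten inactive noisy copies of it, each having squared correlation $5/6$ with the target. Suppose marginal screening retains one copy. We show that two analysts who shuffle the rows independently obtain standardized scores whose root mean square difference is asymptotically at least $1/3$. More data do not help.

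The analogous problem for sample splitting has a large literature. Aggregating p-values is valid but conservative (Meinshausen et al., 2009). Averages over splits are asymptotically normal under further conditions on the selection step (Wang et al., 2020; Fei and Li, 2021), when the fitted model has a limit (Fava, 2025), or under stability and locality conditions (Austern and Zhou, 2025; Fava, 2026). In general they are not normal. Guo and Shah (2025) calibrate them by subsampling, assuming that the aggregate has a limit law. These results do not quantify the effect of the order on a recursive score. Nor do they give an exact order-free interval, as short as that of ROSE, for an arbitrary sure screening rule.

We study both questions in the model of Zheng and Xue (2025),
$$Y=X^T\beta_0+\varepsilon,\qquad \beta_0\in\mathbb R^p,$$
where $\varepsilon$ may be contaminated or heavy-tailed and the target is $\beta_{0,j_0}$.

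We make two contributions. The first is the sharp relation between instability of the score direction and dependence on the order (Theorem 1). It implies, under standard conditions, that a one-sided recursive test is asymptotically reproducible only when a nonrandom direction would give the same statistic (Corollary 1). The second shows that this cost belongs to the recursion and not to the inference problem. Under Assumptions 1 and 2 below, and with slowly varying tuning, the order can be removed with no asymptotic loss of coverage or length (Theorem 2).

Section 2.1 analyzes the recursive score, Section 2.2 gives the new procedure, and Section 2.3 states its properties. Section 3 concludes. All proofs are in the appendix.

## 2 Methodology

Let $W_i=(X_i,Y_i)$, $i\in[n]=\{1,\dots,n\}$, be i.i.d., with $p\ge2$. For a loss $\ell$, put $\psi=\ell'$ and $\xi_i=X_i\psi(\varepsilon_i)$. Write $\Sigma=EXX^T$, $\|x\|$ for the Euclidean norm, and $\|x\|_\Sigma^2=x^T\Sigma x$. Let $\mathcal M_{j_0}=\{j\ne j_0:\beta_{0,j}\ne0\}$. The design and $\beta_0$ may change with $n$.

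**Assumption 1.**

(a) The loss and the law of $\varepsilon$ are fixed, and $\varepsilon$ is independent of $X$. The functions $\psi,\psi'$ are bounded and $\psi'$ is Lipschitz. Also $E\psi(\varepsilon)=0$, $\mu=E\psi'(\varepsilon)>0$, and, after rescaling $\ell$, $E\psi(\varepsilon)^2=1$.

(b) For fixed $c_0,C_0>0$, we have $\lambda_{\min}(\Sigma)\ge c_0$ and $E\exp\{(x^TX)^2/C_0^2\}\le2$ for all unit vectors $x$.

The rescaling is only for notation, since the procedures do not depend on the scale of $\ell$.

For $M\subseteq[p]\setminus\{j_0\}$, let $Z_M$ be the residual of the $L^2$ projection of $X_{j_0}$ on $X_M$. Put $\sigma_M^2=EZ_M^2$, and define $v_M$ by $v_M^TX=Z_M/\sigma_M$. A *screening rule* assigns to each $I\subseteq[n]$ a model $\widehat M(I)\subseteq[p]\setminus\{j_0\}$ that is a symmetric function of $(W_i)_{i\in I}$. The rule may depend on $n$. Write $\widehat M_t=\widehat M([t])$.

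### 2.1 Order dependence of the recursive score

With nuisance parameters at their true values, the ROSE score and its expected slope are
$$S_n=\frac1{\sqrt n}\sum_{t=1}^n v_{\widehat M_{t-1}}^T\xi_t,\qquad \Gamma_n=\frac\mu n\sum_{t=1}^n\sigma_{\widehat M_{t-1}}.$$
The studentized ROSE estimator is designed to approximate $S_n$, and its first-order standard error is $1/(\sqrt n\,\Gamma_n)$. ROSE treats its first $s_n=o(n)$ terms differently, screening on the remaining observations. This changes $S_n$ by at most $2(s_n/n)^{1/2}$ in $L^2$ and $\Gamma_n$ by $O(s_n/n)$.

Let $S_n^\pi$ be the score after a uniformly random permutation of the rows, and let $\bar S_n$ be its average over all permutations. Define
$$V_n=E(S_n-\bar S_n)^2=\tfrac12E(S_n-S_n^\pi)^2,\qquad \bar v=\frac1n\sum_{t=1}^nEv_{\widehat M_{t-1}},\qquad m_n=\|\bar v\|_\Sigma .$$
Since $ES_n^2=1$, the number $V_n$ is the share of variance caused by the ordering. The instability of the score direction is
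$$1-m_n^2=\frac1n\sum_tE\|v_{\widehat M_{t-1}}-\bar v\|_\Sigma^2.$$

**Theorem 1.** *(a) Under Assumption 1, for every $n\ge2$ and every screening rule,*
$$\tfrac19(1-m_n)^2(1+2m_n)\le V_n\le1-m_n^2. \tag{1}$$
*More generally, (1) holds for any i.i.d. sample and any $S_n=n^{-1/2}\sum_tg_t(W_1,\dots,W_t)$ with $E(g_t\mid W_1,\dots,W_{t-1})=0$ and $Eg_t^2=1$. In that case $m_n$ is the $L^2$ norm of $w\mapsto n^{-1}\sum_tE(g_t\mid W_t=w)$.*

*(b) Fix a loss and an error law satisfying Assumption 1(a), a pair $(m,V)\in[0,1]^2$ satisfying (1), and $\epsilon>0$. There are a fixed bounded design with nonsingular $\Sigma$ and screening rules retaining one variable such that, for $\beta_0=0$,*
$$\limsup_n\,(|m_n-m|+|V_n-V|)\le\epsilon.$$

The design in (b), including its condition number, depends on $\epsilon$. The upper bound in (1) is a simple projection inequality. The lower bound is the substance, because an unstable direction does not in itself imply order dependence. For example, a degenerate U-statistic is a martingale with $m_n=0$ and is exactly symmetric. But its increments have growing variances. ROSE standardizes each increment in order to obtain normality, and this standardization forces $V_n\ge1/9$ when $m_n=0$.

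The dependence also affects test decisions.

**Corollary 1.** *Under Assumption 1, for any fixed $z\in\mathbb R$, the following are equivalent as $n\to\infty$:*

1. *$V_n\to0$;*
2. *$P(1\{S_n>z\}\ne1\{S_n^\pi>z\})\to0$;*
3. *$m_n\to1$;*
4. *$S_n-n^{-1/2}\sum_i\bar v^T\xi_i\to0$ in $L^2$.*

A permuted sample has the same law as the original. Statement 2 is therefore unchanged if $S_n$ is replaced by any feasible statistic equal to $S_n+o_P(1)$.

**Example.** Let $X_{j_0},U_1,\dots,U_N$ be i.i.d. uniform with mean zero and variance one. Let the other covariates be inactive and equal to $\varrho X_{j_0}+(1-\varrho^2)^{1/2}U_j$, and let $\varepsilon$ be continuous. Retain the one with the largest $|\sum_{i\in I}X_{ij}Y_i|$. Then
$$Z_{\{j\}}/\sigma_{\{j\}}=(1-\varrho^2)^{1/2}X_{j_0}-\varrho U_j,$$
and the selected index is uniform by symmetry. Hence $m_n^2\to1-\varrho^2+\varrho^2/N$. For $\varrho^2=5/6$ and $N=10$, we get $m_n\to1/2$ and $\liminf V_n\ge1/18$. This is the claim in the introduction.

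### 2.2 Estimation and inference without an order

The procedure has two tuning parameters, a small $\delta\in(0,1/4]$ and a large $\Lambda\ge1$. The symbols $P^*$ and $E^*$ refer to subsampling with the data held fixed.

**Step 1.** For $J\subseteq[n]$, draw $\tau$ uniformly from $[\delta,1-\delta]$. Form $I\subseteq J$ by keeping each element independently with probability $\tau$. For $j\ne j_0$, set
$$q_j(J)=P^*\{j\notin\widehat M(I)\mid J\},\qquad w_j(J)=\min\Big\{1,\Big(\frac{\log(1/q_j(J))}{\Lambda}-1\Big)_+\Big\},$$
and set $w_{j_0}(J)=1$. The weight is zero if $q_j\ge e^{-\Lambda}$ and one if $q_j\le e^{-2\Lambda}$.

**Step 2.** For a matrix $A$ and $D_w=\operatorname{diag}(w)$, let $u(w,A)$ solve
$$(\mathrm{Id}-D_w+D_wA)\,u=e_{j_0}. \tag{2}$$
This decorrelates the target from the other covariates, with ridge penalty $1/w_j-1$ on variable $j$.

**Step 3.** Let $J$ contain each $i\in[n]$ independently with probability $1-\delta$. Put $H=[n]\setminus J$, $h=|H|$ and $\widehat\Sigma_H=h^{-1}\sum_{i\in H}X_iX_i^T$. Compute an initial estimator $\tilde\beta(J)$ from the observations in $J$. Let $\check\beta_j=\tilde\beta_j(J)1\{w_j(J)=1\}$ and $r_i=Y_i-X_i^T\check\beta$. Define
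$$\hat\mu_J=\frac1h\sum_{i\in H}\psi'(r_i),\qquad \hat a_J=\frac1{|\hat\mu_J|}\Big\{\frac1h\sum_{i\in H}\psi(r_i)^2\Big\}^{1/2},$$
$$\hat\beta_J=\check\beta_{j_0}+\frac1{h\hat\mu_J}\sum_{i\in H}u(w(J),\widehat\Sigma_H)^TX_i\,\psi(r_i).$$

**Step 4.** Clip $\hat\beta_J$ to within $\Lambda/\sqrt n$ of its $P^*$-median. Let $\hat\beta$ be the $P^*$-mean of the clipped values.

**Step 5.** Let $\hat a$ be the $P^*$-median of $\hat a_J$. Put $\widehat\Sigma=\widehat\Sigma_{[n]}$ and $\hat u=E^*u(w(J),\widehat\Sigma)$. The CI is
$$\hat\beta\pm z_{\alpha/2}\,\widehat{\rm se},\qquad \widehat{\rm se}=\hat a\,(\hat u^T\widehat\Sigma\hat u/n)^{1/2}.$$

We always take the smallest median. A quantity left undefined by a singular system or a zero denominator is set to zero.

Subsample selection frequencies come from Bach (2008) and Meinshausen and Bühlmann (2010). Soloff et al. (2024) showed that bagging stabilizes any bounded algorithm, and Zhang et al. (2024) used soft weights to obtain normality after selecting a minimum. Bagging alone does not suffice here. For subsamples of size comparable to $n$, it bounds the sum of squared deletion effects but does not make that sum small. The logarithmic scale in Step 1 does make it small, outside a data-dependent set of $o(n)$ observations. We show that this is enough for normality after studentization, whether or not the score direction has a nonrandom limit.

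### 2.3 Asymptotic analysis

**Assumption 2.** There are sequences $\kappa_n,s_n\ge1$ and $\epsilon_n,\eta_n\ge0$ such that:

(a) $|\widehat M(I)|\le\kappa_n$ always, and $P(\mathcal M_{j_0}\not\subseteq\widehat M_t)\le\epsilon_n$ for $s_n\le t\le n$;

(b) $\tilde\beta$ is a symmetric function of its sample, and $P(\|\tilde\beta([t])-\beta_0\|>\eta_n)\le\epsilon_n$ for $n/2\le t\le n$;

(c) $\zeta_n:=\epsilon_n+s_n/n+\kappa_n(\log p)/n+\sqrt n\,\eta_n^2\to0$.

Conditions (a) and (b) are the screening and estimation conditions of Zheng and Xue (2025), stated for subsamples. We do not need their polynomial screening rate, their cone condition, symmetric errors, or $\kappa_n^3=O(n)$. Nothing is assumed about which inactive variables are selected.

The tuning parameters must satisfy
$$\delta\to0,\qquad\delta^4\Lambda\to\infty,\qquad e^{3\Lambda}\zeta_n\to0. \tag{3}$$
For example, take $\delta=\Lambda^{-1/5}$ and let $\Lambda\to\infty$ with $\Lambda\le\frac14\log(1/\zeta_n)$. Choosing them requires a known upper bound on $\zeta_n$ that tends to zero.

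**Theorem 2.** *Suppose Assumptions 1 and 2 and (3) hold.*

*(a) The CI is a nonrandomized, permutation-invariant function of the data, and*
$$(\hat\beta-\beta_{0,j_0})/\widehat{\rm se}\xrightarrow{d}N(0,1).$$

*(b) With $\Gamma_n$ computed from the same screening rule,*
$$\widehat{\rm se}\le\frac{1+o_P(1)}{\sqrt n\,\Gamma_n}.$$

*(c) Replace the law of $J$ by $B\ge e^{5\Lambda}$ independent draws, and compute the frequencies $q_j(J)$ from $B$ independent draws of $I$ for each $J$. The endpoints of the CI then change by $o_P(n^{-1/2})$.*

By (c), two independent Monte Carlo runs agree to first order. If $B=\lceil e^{5\Lambda}\rceil$ and $\Lambda\le(\log n)/11$, a run calls the screening rule $o(n)$ times, whereas ROSE calls it about $n$ times.

## 3 Conclusion

A recursive score depends on the order of the rows exactly when its direction fails to stabilize, which is the situation it was designed for. Inequality (1) gives the sharp size of the effect. Under sure screening and the conditions of Theorem 2, the order can be removed at no first-order cost.

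Theorem 2 is an asymptotic attainability result. Our error bounds decay only as a negative power of $\Lambda$, and we make no claim about samples of moderate size. Finding a practical tuning rule remains open.

## Appendix: Proofs

The letters $c,C$ denote positive constants depending only on Assumption 1. Asymptotic bounds are stated for large $n$. Unstarred $P$ and $E$ include the subsampling.

### A.1 Proof of Theorem 1(a)

We prove the general statement and write $m=m_n$. Let $\mathcal H_A$ be the space of square-integrable functions of $(W_i)_{i\in A}$ that have mean zero in each argument separately. These spaces are mutually orthogonal, and $S_n=\sum_{A\ne\emptyset}S_A$ with $S_A\in\mathcal H_A$ (Hoeffding, 1948; Efron and Stein, 1981). The martingale property gives $n^{-1/2}g_t=\sum_{\max A=t}S_A$. Hence the numbers
$$a_{k,t}^2=n\sum_{|A|=k,\ \max A=t}\|S_A\|_{L^2}^2$$
satisfy $\sum_ka_{k,t}^2=1$ for each $t$.

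Let $r_k$ be the norm of the component of $\bar S_n$ in $\bigoplus_{|A|=k}\mathcal H_A$, and let $r^2=\sum_{k\ge2}r_k^2$. Then $r_1=m$. Symmetrization is an orthogonal projection, so
$$V_n=1-m^2-r^2. \tag{4}$$
This proves the upper bound. For the lower bound we may assume $r>0$, and hence $m<1$.

If $|A|=k$, the symmetrization of $S_A$ is an average of $\binom nk$ orthogonal functions, each of norm at most $\|S_A\|_{L^2}$. There are $\binom{t-1}{k-1}$ sets of size $k$ with maximum $t$. The triangle and Cauchy–Schwarz inequalities give
$$r_k\le\binom nk^{-1/2}\sum_{|A|=k}\|S_A\|_{L^2}\le\frac1n\sum_t\sqrt{p_k(t)}\,a_{k,t},\qquad p_k(t)=n\binom{t-1}{k-1}\Big/\binom nk.$$
Put $\bar p=\sum_{k\ge2}(r_k/r)^2p_k$. For $\lambda>0$, Cauchy–Schwarz in $k$ yields
$$m+\lambda r=r_1+\lambda\sum_{k\ge2}\frac{r_k}r\,r_k\le\frac1n\sum_t\sqrt{1+\lambda^2\bar p(t)}.$$
By concavity,
$$\sqrt{1+\lambda^2\bar p}\le\sqrt{1+\lambda^2p_2}+\frac{\lambda^2(\bar p-p_2)}{2\sqrt{1+\lambda^2p_2}}.$$
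Now $p_k/n$ is the law of the maximum of a uniform $k$-subset of $[n]$, which increases stochastically with $k$. Also $p_2(t)=2(t-1)/(n-1)$ increases in $t$. The last term therefore has a nonpositive sum over $t$.

For concave $f$, the average $n^{-1}\sum_tf((t-1)/(n-1))$ is at most $\int_0^1f$. Indeed, it is a convex combination of the trapezoid rules with $n-1$ panels and with one panel. Thus
$$m+\lambda r\le\int_0^1\sqrt{1+2\lambda^2x}\,dx=\frac{(1+2\lambda^2)^{3/2}-1}{3\lambda^2}. \tag{5}$$
If $m>0$, choose $\lambda^2=2(1-m)/m^2$. Then $\sqrt{1+2\lambda^2}=2/m-1$, and the right side of (5) equals $(4-2m+m^2)/(3m)$. It follows that
$$r^2\le\tfrac29(1-m)(2+m)^2. \tag{6}$$
If $m=0$, divide (5) by $\lambda$ and let $\lambda\to\infty$ to obtain (6) again. Substituting (6) in (4) gives (1). ∎

### A.2 Proof of Theorem 1(b)

By approximation, assume $0<m<1$. With $\lambda$ as above, let $\theta(x)=\arctan(\lambda\sqrt{2x})$. Then $\int_0^1\cos\theta=m$ and
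$$\cos\theta(x)+\lambda\sqrt{2x}\sin\theta(x)=\sqrt{1+2\lambda^2x}.$$
So $r(\theta)=\int_0^1\sqrt{2x}\sin\theta(x)\,dx$ attains equality in (6). Changing the sign of $\theta$ on $[0,x_0]$ preserves $\int\cos\theta$, and moves $r(\theta)$ continuously through zero as $x_0$ varies. We can therefore arrange that $V=1-m^2-r(\theta)^2$.

Fix $d\ge1$ and a small $\iota>0$. Let $b_1,\dots,b_N$ be an $\iota$-net of the unit sphere of $\mathbb R^{d+1}$. Let the coordinates of $U=(U^0,U')\in\mathbb R\times\mathbb R^d$ and the variables $R_0,\dots,R_N$ be independent random signs. Take as covariates the target $R_0$, the coordinates of $U$, and the candidates
$$R_0-\iota(b_j^TU+\iota R_j),\qquad j=1,\dots,N.$$
This design is bounded and nonsingular. The projection coefficient of $R_0$ on candidate $j$ is $(1+\iota^2+\iota^4)^{-1}$. Its standardized residual is thus $b_j^TU+O(\iota)$ in $L^2$, with an absolute constant.

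Since $\beta_0=0$, the vectors $\gamma_i=U_i'\psi(\varepsilon_i)$ are observed. Put $G_t=\sum_{i\le t}\gamma_i$. From $t$ observations, select the first candidate whose $b_j$ is nearest to
$$\big(\cos\theta(t/n),\ \sin\theta(t/n)\,G_t/\|G_t\|\big),$$
reading $0/0$ as a fixed unit vector. This rule is symmetric. Compare $S_n$ with
$$S_n^0=\frac1{\sqrt n}\sum_{t=1}^{n-1}\Big\{\cos\theta(t/n)\,U_{t+1}^0\psi(\varepsilon_{t+1})+\sin\theta(t/n)\,\frac{G_t^T\gamma_{t+1}}{\sqrt{dt}}\Big\}.$$
We have
$$E\Big(\frac{\|G_t\|}{\sqrt{dt}}-1\Big)^2\le E\Big(\frac{\|G_t\|^2}{dt}-1\Big)^2\le\frac{E\psi(\varepsilon)^4}{t}+\frac2d.$$
By orthogonality of martingale increments, $\limsup_n\|S_n-S_n^0\|_{L^2}\le O(\iota)+\sqrt{2/d}$.

The symmetrized linear part of $S_n^0$ has norm tending to $m$. Every $\gamma_s^T\gamma_t/\sqrt d$ with $s\ne t$ symmetrizes to the same U-statistic, of norm $\binom n2^{-1/2}$. The symmetrized quadratic part therefore has norm
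$$\binom n2^{-1/2}n^{-1/2}\Big|\sum_{t<n}\sqrt t\,\sin\theta(t/n)\Big|\to|r(\theta)|.$$
Finally, $m_n$ and $V_n^{1/2}$ are norms of orthogonal projections of $S_n$, so they are 1-Lipschitz in $S_n$. Take $d$ large and $\iota$ small. ∎

### A.3 Proof of Corollary 1

The terms $v_{\widehat M_{t-1}}^T\xi_t$ have conditional variance one and uniformly bounded conditional fourth moments. So $S_n\to N(0,1)$ in distribution. The squared $L^2$ distance in statement 4 is $1-m_n^2$. Hence $3\Rightarrow4\Rightarrow1\Rightarrow2$.

Assume statement 2. Fix $a\in(0,1)$, let $k=\lfloor an\rfloor$, and let $S_{n,k}$ be the sum of the first $k$ terms of $S_n$. Let $F=1\{S_n>z\}$, with symmetrization $\bar F$. Then $E(F-\bar F)^2\to0$. Lindeberg's replacement argument, applied conditionally to the last $n-k$ terms, gives
$$E(F\mid W_1,\dots,W_k)=\Phi\Big(\frac{S_{n,k}-z}{\sqrt{1-a}}\Big)+o(1)$$
uniformly. The left side is within $o_P(1)$ of $E(\bar F\mid W_1,\dots,W_k)$, which is symmetric in $W_1,\dots,W_k$.

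Since $S_{n,k}$ is tight and $\Phi$ is strictly increasing, a random permutation of the first $k$ rows changes $S_{n,k}$ by $o_P(1)$. The change also vanishes in $L^2$, because $ES_{n,k}^4\le C$ by Burkholder's inequality. Theorem 1(a), applied to these $k$ rows, gives $\|k^{-1}\sum_{t\le k}Ev_{\widehat M_{t-1}}\|_\Sigma\to1$. Hence $\liminf m_n\ge a-(1-a)$. Let $a\uparrow1$. ∎

### A.4 Lemmas for Theorem 2

Write $\kappa,\eta,\zeta$ for $\kappa_n,\eta_n,\zeta_n$. We repeatedly use $1/n\le\zeta$, $1/\delta\le\Lambda$, and $\Lambda^a\zeta^b\to0$ for all $a,b>0$. Put $u(w)=u(w,\Sigma)$ and $u_J=u(w(J))$. Since $\sum_{j\ne j_0}\{1-q_j(J)\}\le\kappa$, the support of $w(J)$ has at most $2\kappa+1$ elements.

**Lemma 1.** *Let $w,w'\in[0,1]^p$ with $w_{j_0}=w'_{j_0}=1$.*

*(a) We have $\|u(w)\|\le C$. There are $\lambda_j(w)\ge0$, not depending on $w'$, with $\sum_j\lambda_j(w)\le C$ and*
$$\|u(w)-u(w')\|^2\le\sum_j\lambda_j(w)(w_j-w_j')^2.$$

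*(b) If $K=\operatorname{supp}w$ and $\|(A-\Sigma)_{K,K}\|_{\rm op}\le x\le c$, then (2) is nonsingular and $\|u(w,A)-u(w)\|\le Cx$.*

*(c) The coordinate $u_{j_0}(w)$ is nondecreasing in $w$ and is at least $\|u(w)\|_\Sigma^2$. It equals $\sigma_M^{-2}$ when $w$ is the indicator of $M\cup\{j_0\}$.*

*Proof.* Let $N_w=\mathrm{Id}-D_w+D_w\Sigma$. For a vector $x$, put $y=N_wx$ and $z=\Sigma x$. Each $y_j$ lies between $x_j$ and $z_j$, so $x_jz_j\le|y_j|(|x_j|+|z_j|)$. Summing gives $c_0\|x\|^2\le C\|y\|\|x\|$. Thus $\|N_w^{-1}\|_{\rm op}\le C$. Part (a) follows from
$$N_{w'}\{u(w)-u(w')\}=(D_{w'}-D_w)(\Sigma-\mathrm{Id})u(w),$$
with $\lambda_j(w)=C\{(\Sigma-\mathrm{Id})u(w)\}_j^2$.

The rows of (2) outside $K$ force $u_j=0$. The same inverse bound holds for the $K\times K$ block, and perturbing this block gives (b).

System (2) is the first-order condition for maximizing
$$2x_{j_0}-x^T\Sigma x-\sum_{j\in K}(1/w_j-1)x_j^2$$
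over $x$ supported on $K$. The maximum equals $u_{j_0}=\|u\|_\Sigma^2+\sum_{j\in K}(1/w_j-1)u_j^2$, and it is nondecreasing in $w$. The last claim in (c) is the block inversion formula. ∎

**Lemma 2.** *Let $d_{J,i}=\|u_J-u_{J\setminus\{i\}}\|$. For every data set and every $J$, there is a set $\mathcal E_J\subseteq J$, determined by the observations in $J$, such that*
$$|\mathcal E_J|\le\frac{C\kappa\Lambda}{\delta^3},\qquad\sum_{i\notin\mathcal E_J}d_{J,i}^2\le\frac C{\delta^2\Lambda},\qquad\sum_id_{J,i}^2\le\frac{C\Lambda}{\delta^2}.$$

*Proof.* Hold $J$ fixed and fix $j\ne j_0$. Let $O=\{j\notin\widehat M(I)\}$ and $q=P^*(O)$. For $i\in J$,
$$q^{(i)}:=q_j(J\setminus\{i\})=E^*\frac{1_O1\{i\notin I\}}{1-\tau}.$$
Hence $q^{(i)}\le q/\delta$, and likewise $1-q^{(i)}\le(1-q)/\delta$. If $q\le\delta e^{-2\Lambda}$ or $1-q\le\delta/2$, no single deletion changes $w_j$. At most $2\kappa/\delta$ indices $j$ remain, and each has $\log(1/q)\le3\Lambda$.

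For these indices we use the argument behind the level-one inequality (Talagrand, 1996; Impagliazzo et al., 2014). Put
$$\chi_i=\frac{\tau-1\{i\in I\}}{1-\tau},\qquad x_i=\frac{q^{(i)}}q-1=E^*(\chi_i\mid O).$$
Given $\tau$, the $\chi_i$ are independent and centered, with ranges of length at most $1/\delta$. Jensen's inequality and Hoeffding's lemma give
$$q\,e^{4\delta^2\|x\|^2}\le E^*\exp\Big(4\delta^2\sum_ix_i\chi_i\Big)\le e^{2\delta^2\|x\|^2}.$$
So $\|x\|^2\le3\Lambda/(2\delta^2)$.

The set $\mathcal E^j=\{i:x_i<-1/2\}$ therefore has at most $6\Lambda/\delta^2$ elements, and deleting one of them changes $w_j$ by at most one. Deleting any other $i$ changes $w_j$ by at most $|\log(1+x_i)|/\Lambda\le2|x_i|/\Lambda$. The squares of the latter changes sum to at most $6/(\delta^2\Lambda)$. Take $\mathcal E_J=\bigcup_j\mathcal E^j$, and apply Lemma 1(a) with $w=w(J)$. ∎

Define
$$T_J=\frac1{\delta\sqrt n}\sum_{k\notin J}u_J^T\xi_k,\qquad T=E^*T_J,\qquad\nu=\|E^*u_J\|_\Sigma.$$
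Conditioning on $J$ and its observations gives $ET_J^2\le C/\delta$.

**Lemma 3.** *We have $c\le\nu\le C$ and $T/\nu\xrightarrow{d}N(0,1)$.*

*Proof.* We use Stein's method with one observation deleted, as in the cross-validation literature (Austern and Zhou, 2025). Put $\bar u_i=E^*u_{J\setminus\{i\}}$, $\nu_i=\|\bar u_i\|_\Sigma$, $g_i=\bar u_i^T\xi_i$, and
$$T_{(i)}=E^*\frac1{\delta\sqrt n}\sum_{k\notin J,\,k\ne i}u_{J\setminus\{i\}}^T\xi_k.$$
Since $e_{j_0}^T\Sigma u(w)=1$ and $\|u(w)\|\le C$, both $\nu$ and $\nu_i$ lie in $[c,C]$. None of $\bar u_i,\nu_i,T_{(i)}$ involves $W_i$. Given the other observations, $g_i$ has mean zero, variance $\nu_i^2$ and bounded fourth moment.

Separating the cases $i\in J$ and $i\notin J$ gives
$$T=T_{(i)}+\frac{g_i}{\sqrt n}+E^*R_{J,i},\qquad R_{J,i}=\frac1{\delta\sqrt n}\sum_{k\notin J}(u_J-u_{J\setminus\{i\}})^T\xi_k.$$
Also $|\nu-\nu_i|\le CE^*d_{J,i}$. Let $L_{J,i}=|R_{J,i}|+d_{J,i}$. Given $J$ and its observations, $L_{J,i}$ has second moment at most $Cd_{J,i}^2/\delta^2$. Moreover,
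$$\frac1n\sum_{i\in\mathcal E_J}g_i^2\le\Big(\frac{|\mathcal E_J|}n\Big)^{1/2}\Big(\frac1n\sum_ig_i^4\Big)^{1/2}.$$
Apply Cauchy–Schwarz separately off and on $\mathcal E_J$, and use Lemma 2:
$$\frac1{\sqrt n}\sum_iE|g_i|L_{J,i}\le\frac C{(\delta^4\Lambda)^{1/2}}+C\Big(\frac{\kappa\Lambda}{\delta^3n}\Big)^{1/4}\Big(\frac\Lambda{\delta^4}\Big)^{1/2}\to0. \tag{7}$$
Similarly, $n^{-1}\sum_iEL_{J,i}\le C\{\Lambda/(\delta^4n)\}^{1/2}\to0$.

Let $f$ be such that $f,f',f'',xf'(x),xf''(x)$ are bounded. Then $f(x/y)/y$ and $f'(x/y)$ are Lipschitz on $\mathbb R\times[c,C]$. We have $T=n^{-1/2}\sum_ig_i$. Using (7), then a Taylor expansion in $g_i/\sqrt n$, and then the bound following (7), we obtain
$$\begin{aligned}E\frac T\nu f\Big(\frac T\nu\Big)&=\frac1{\sqrt n}\sum_iE\frac{g_i}{\nu_i}f\Big(\frac{T_{(i)}+g_i/\sqrt n}{\nu_i}\Big)+o(1)\\&=\frac1n\sum_iEf'\Big(\frac{T_{(i)}}{\nu_i}\Big)+o(1)=Ef'\Big(\frac T\nu\Big)+o(1).\end{aligned}$$
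Taking $f=\arctan$ shows that $T/\nu$ is tight. Every subsequential limit $Z$ satisfies $EZf(Z)=Ef'(Z)$ for all smooth compactly supported $f$. This characterizes $N(0,1)$. ∎

We also need a standard covariance bound. For fixed sets $H,K$ and $0<x\le1$, Bernstein's inequality and a $1/4$-net of the sphere (Vershynin, 2018, Chapter 4) give
$$P\{\|(\widehat\Sigma_H-\Sigma)_{K,K}\|_{\rm op}>x\}\le2\cdot9^{|K|}e^{-c|H|x^2}. \tag{8}$$

**Lemma 4.** *Let $\widehat T_J=\sqrt n(\hat\beta_J-\beta_{0,j_0})$. There is an event $\mathcal G$ such that $\Lambda P(\mathcal G^c)\to0$ and $E\{|\widehat T_J-T_J/\mu|1_{\mathcal G}\}\to0$. Also $\hat a_J\to1/\mu$ in probability.*

*Proof.* Let $\mathcal G$ be the intersection of the following events:

1. $w_j(J)=1$ for all $j\in\mathcal M_{j_0}$;
2. $|h/(\delta n)-1|\le\zeta^{1/4}$ and $\|\tilde\beta(J)-\beta_0\|\le\eta$;
3. $\|(\widehat\Sigma_H-\Sigma)_{K,K}\|_{\rm op}\le\zeta^{1/4}$, where $K=\operatorname{supp}w(J)$;
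4. $|\hat\mu_J-\mu|\le\zeta^{-1/8}(\eta+n^{-1/2})$.

Given $\tau$ alone, $|I|$ is binomial with parameters $n$ and $\tau(1-\delta)$. By Chebyshev's inequality, $|I|\ge\delta n/2\ge s_n$ except with probability $C/(\delta n)$. Thus $E\max_{j\in\mathcal M_{j_0}}q_j(J)\le C\zeta/\delta$. By Markov's inequality, event 1 fails with probability at most $Ce^{2\Lambda}\zeta/\delta$. Event 2 fails with probability at most $C\zeta^{1/2}/\delta$.

On events 1 and 2, $\Delta=\check\beta-\beta_0$ has norm at most $\eta$ and is supported where $w_j(J)=1$. Condition on $J$ and its observations. By (8), event 3 fails with probability at most $2\exp(-c\delta\zeta^{-1/2})$. The conditional mean of $|\hat\mu_J-\mu|$ is at most $C(\eta+h^{-1/2})$, so event 4 fails with probability at most $C\delta^{-1/2}\zeta^{1/8}$. All four bounds are $o(1/\Lambda)$. The argument for $\hat\mu_J$ also applies with $\psi^2$ in place of $\psi'$, which proves the claim about $\hat a_J$.

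Write $\tilde u=u(w(J),\widehat\Sigma_H)$, $z_i=X_i^T\Delta$, and $\psi(r_i)=\psi(\varepsilon_i)-\mu z_i+\rho_i$. By (2) and the support of $\Delta$, we have $\tilde u^T\widehat\Sigma_H\Delta=\Delta_{j_0}$. Hence on $\mathcal G$,
$$\widehat T_J=\frac{\delta n}{h\hat\mu_J}T_J+\sqrt n\Big(1-\frac\mu{\hat\mu_J}\Big)\Delta_{j_0}+\frac{R_1+R_2}{\hat\mu_J},$$
where
$$R_1=\frac{\sqrt n}h\sum_{i\in H}(\tilde u-u_J)^T\xi_i,\qquad R_2=\frac{\sqrt n}h\sum_{i\in H}\tilde u^TX_i\,\rho_i.$$
On $\mathcal G$ we have $\hat\mu_J\ge\mu/2$, and the first term is within $C\zeta^{1/4}|T_J|$ of $T_J/\mu$. The second term is bounded by $C\zeta^{-1/8}(\sqrt n\eta^2+\eta)\le C\zeta^{3/8}$.

For $R_1$ and $R_2$, condition also on all covariates. This determines events 1–3, and we work on their intersection. By Lemma 1(b), $R_1$ is centered with variance at most $C\zeta^{1/2}/\delta$.

The $\rho_i$, $i\in H$, are conditionally independent, with means and variances $O(z_i^2)$. Put $Q=(\sum_{i\in H}z_i^4)^{1/2}$. We have $\tilde u^T\widehat\Sigma_H\tilde u\le C$ and $\max_{i\in H} z_i^2\le Q$. So the conditional mean of $R_2$ is $O(\delta^{-1/2}Q)$, and its conditional variance is $O(Q/\delta)$. The expectation of $Q$ on events 1 and 2 is at most $C\sqrt n\eta^2\le C\zeta$. All remainders, multiplied by $1_{\mathcal G}$, therefore vanish in $L^1$. ∎

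### A.5 Proof of Theorem 2

**(a)** The subsampling laws, the screening rule and the initial estimator are all symmetric, which gives invariance.

By Lemma 4 and $ET_J^2\le C/\delta$, we have $P(|\widehat T_J|>\Lambda/2)\to0$. So with probability tending to one, the $P^*$-median of $\widehat T_J$ lies in $[-\Lambda/2,\Lambda/2]$. On this event the rescaled clipping interval contains $[-\Lambda/2,\Lambda/2]$ and lies in $[-3\Lambda/2,3\Lambda/2]$. Hence
$$\Big|\operatorname{clip}(\widehat T_J)-\frac{T_J}\mu\Big|\le\Big|\widehat T_J-\frac{T_J}\mu\Big|1_{\mathcal G}+3\Lambda1_{\mathcal G^c}+\frac{|T_J|}\mu1\Big\{\frac{|T_J|}\mu>\frac\Lambda2\Big\}.$$
The right side has expectation at most $o(1)+C/(\delta\Lambda)\to0$.

Next, apply (8) with $H=[n]$ and take a union bound over all $|K|\le4\kappa+2$. With probability tending to one, all these blocks of $\widehat\Sigma-\Sigma$ have norm at most $\zeta^{1/4}$. Write $\hat u^T\widehat\Sigma\hat u$ as an average over two independent copies of $J$. Lemma 1(b) then gives $\hat u^T\widehat\Sigma\hat u=\nu^2+o_P(1)$. Lemma 4 gives $\hat a\to1/\mu$ in probability. Therefore
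$$\sqrt n(\hat\beta-\beta_{0,j_0})=T/\mu+o_P(1),\qquad\sqrt n\,\widehat{\rm se}=\nu/\mu+o_P(1), \tag{9}$$
and Lemma 3 proves (a).

**(b)** Put $Q_j=E^*q_j(J)$ and $\mathcal C=\{j\ne j_0:Q_j\le\delta^{1/4}\}$. Let $w^0$ be the indicator of $\mathcal C\cup\{j_0\}$, and let $\lambda_j=\lambda_j(w^0)$. These are symmetric functions of the data. We compare both procedures with the model $\mathcal C$.

Given $\tau$, the pairs $(1\{i\in I\},1\{i\in J\})$ are independent across $i$, with squared correlation
$$\varrho_\tau^2=\frac{\tau\delta}{1-\tau+\tau\delta}\le\frac\delta{1-\tau}.$$
Expand $1\{j\notin\widehat M(I)\}$ in products of the standardized indicators $1\{i\in I\}$. Conditioning on $J$ sends a product of degree $k$ to $\varrho_\tau^k$ times the corresponding product for $J$. This is the tensorization of maximal correlation (Witsenhausen, 1975). Jensen's inequality in $\tau$ now gives
$$\operatorname{Var}^*q_j(J)\le E\varrho_\tau^2\le2\delta\log(1/\delta).$$
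For $j\notin\mathcal C\cup\{j_0\}$, a positive weight requires $q_j(J)<e^{-\Lambda}\le Q_j/2$. By Chebyshev's inequality, this has $P^*$-probability at most $8\delta^{1/2}\log(1/\delta)\to0$. Lemma 1(a) and (c) yield
$$\nu^2\le E^*u_{j_0}\big(w(J)\vee w^0\big)\le\sigma_{\mathcal C}^{-2}+\Big\{\sum_{j\notin\mathcal C\cup\{j_0\}}\lambda_jE^*w_j(J)^2\Big\}^{1/2}=\sigma_{\mathcal C}^{-2}+o(1). \tag{10}$$

The same lemma gives
$$\sigma_{\widehat M_t}^{-2}\ge\sigma_{\widehat M_t\cap\mathcal C}^{-2}\ge\sigma_{\mathcal C}^{-2}-\Big(\sum_{j\in\mathcal C\setminus\widehat M_t}\lambda_j\Big)^{1/2}. \tag{11}$$
Under a random ordering, a prefix whose length is uniform on $\{0,\dots,n\}$ has the law of a Bernoulli subsample whose rate is uniform on $[0,1]$. The rate $\tau(1-\delta)$ of $I$ is within total variation distance $3\delta$ of that uniform law. By exchangeability,
$$E\,\frac1n\sum_{t=0}^{n-1}\sum_{j\in\mathcal C\setminus\widehat M_t}\lambda_j\le2E\sum_{j\in\mathcal C}\lambda_j(Q_j+3\delta)\to0.$$
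All $\sigma_M$ lie in $[c,C]$, so (11) gives $\Gamma_n\le\mu\sigma_{\mathcal C}+o_P(1)$. Together with (9) and (10), this gives $\sqrt n\,\Gamma_n\,\widehat{\rm se}\le1+o_P(1)$.

**(c)** Let $w'(J)$ be the Monte Carlo weights. Each weight is an $e^{2\Lambda}$-Lipschitz function of its frequency. By Lemma 1(a),
$$E^*\|u(w'(J))-u_J\|^2\le Ce^{4\Lambda}/B\le Ce^{-\Lambda}.$$
The support bound and the bound for event 1 hold equally for empirical frequencies. So Lemma 4 holds with $T_J$ replaced by its analogue $T_J'$ built from $w'(J)$. Moreover, $E(T_J'-T_J)^2\le Ce^{-\Lambda}/\delta^2\to0$.

Averaging $T_J$ and $u_J$ over $B$ draws of $J$ adds mean square errors of at most $C/(\delta B)$ and $C/B$. The proof of (a), with the empirical law of the draws in place of $P^*$, therefore gives (9) with the same $T$ and $\nu$. ∎

## References

Austern, M. and Zhou, W. (2025). Asymptotics of cross-validation. *Ann. Inst. H. Poincaré Probab. Statist.* 61.

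Bach, F. (2008). Bolasso: model consistent Lasso estimation through the bootstrap. *ICML*.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9.

Fava, B. (2025). Training and testing with multiple splits: a central limit theorem for split-sample estimators. arXiv:2511.04957.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Fei, Z. and Li, Y. (2021). Estimation and inference for high dimensional generalized linear models: a splitting and smoothing approach. *J. Mach. Learn. Res.* 22.

Guo, F. R. and Shah, R. D. (2025). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. *J. R. Stat. Soc. B* 87.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Huang, T.-J., Luedtke, A. and McKeague, I. W. (2023). Efficient estimation of the maximal association between multiple predictors and a survival outcome. *Ann. Statist.* 51.

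Impagliazzo, R., Moore, C. and Russell, A. (2014). An entropic proof of Chang's inequality. *SIAM J. Discrete Math.* 28.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B* 72.

Meinshausen, N., Meier, L. and Bühlmann, P. (2009). p-values for high-dimensional regression. *J. Amer. Statist. Assoc.* 104.

Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Ann. Statist.* 45.

Shi, C., Song, R., Lu, W. and Li, R. (2021). Statistical inference for high-dimensional models via recursive online-score estimation. *J. Amer. Statist. Assoc.* 116.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* 25.

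Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica* 16.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wager, S. (2024). Sequential validation of treatment heterogeneity. arXiv:2405.05534.

Wang, J., He, X. and Xu, G. (2020). Debiased inference on treatment effect in a high-dimensional model. *J. Amer. Statist. Assoc.* 115.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

Zhang, T., Lee, H. and Lei, J. (2024). Winners with confidence: discrete argmin inference with an application to model selection. arXiv preprint.

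Zheng, D. and Xue, L. (2025). Statistical inference for high-dimensional robust linear regression models via recursive online-score estimation. arXiv:2504.09253.
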